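# A Min-Max Theorem for Pairs of Subtransversals and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

S. Fujishige and S. Tanigawa (2014) proved that the minimum of a transversal submodular (t-submodular) function $f$ with $f(\emptyset)=0$ equals the maximum of $-\|z\|_{1,\infty}$ over the linear minorants $z$ of $f$. We ask which classes of functions satisfy this relation, and what the maximum measures when the relation fails. We consider classes generated by a finite set $\Gamma$ of rational-valued functions on a finite label set, where $\Gamma$ contains the indicator $\nu$ of the nonzero labels.

Suppose that $f$ and $\nu$ have a common symmetric binary fractional polymorphism. We show that the maximum equals the minimum of $f(T)+f(T')$ over pairs of subtransversals that meet no common part, and that the associated linear system is box-totally dual integral. Edmonds' polymatroid intersection theorem is a special case. We then characterize the sets $\Gamma\ni\nu$ all of whose sums satisfy the original relation. If auxiliary variables may be minimized out, the worst ratio of its two sides on $n\ge2$ parts is exactly $1$, $2$, or $n$. The first case is fractional t-submodularity, and the third is the NP-hard case of the Thapper–Živný dichotomy. As a consequence, t-submodularity with respect to coordinatewise operations, commutative or not, makes the basic linear programming relaxation exact.

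*Mathematics Subject Classification*: 90C27, 52B40, 68Q25.
*Key words*: transversal submodular functions, min-max relation, total dual integrality, valued constraint satisfaction

## 1 Introduction

S. Fujishige and S. Tanigawa [5] defined t-submodular functions on the subtransversals of a partition $\{U_1,\dots,U_n\}$ of a finite set $V$. For such a function $f$ with $f(\emptyset)=0$ they proved

$$\min_T f(T)=\max\{-\|z\|_{1,\infty}\mid z\in \mathrm P(f)\}.\tag{1}$$

Here $\mathrm P(f)$ consists of the vectors $z\in\mathbb R^V$ with $z(T)\le f(T)$ for all subtransversals $T$, and $\|z\|_{1,\infty}=\sum_i\max_{v\in U_i}|z(v)|$. From this they derived the min-max theorems of A. Huber and V. Kolmogorov [6] for $k$-submodular functions and of F. Kuivinen [9] for submodular functions on diamonds. Polynomial-time minimization algorithms in the oracle model have since been found for diamonds [4] and for modular lattices [10].

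J. Thapper and S. Živný [12] classified the finite sets $\Gamma$ of rational-valued functions by the complexity of minimizing their sums. If $\Gamma$ has a symmetric binary fractional polymorphism, the basic linear programming relaxation is exact (see also [8]). Otherwise the problem is NP-hard. Their condition requires commutative operations, whereas t-submodularity restricts only the parts that the result of an operation may meet.

Our question is how far (1) extends. The negative of its right-hand side is the least total price, with one nonnegative price charged for using each part, that makes $\emptyset$ a minimizer. It is thus the value of an inverse optimization problem in the sense of [1]. We consider classes in which such prices can be charged, that is, we assume that $\Gamma$ contains the indicator $\nu$ of the nonzero labels. Adding $\nu$ never destroys t-submodularity. We prove the following for rational-valued functions and finite $\Gamma\ni\nu$.

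- If $f(\emptyset)=0$ and $\{f,\nu\}$ satisfies the Thapper–Živný condition, then the right-hand side of (1) equals the minimum of $f(T)+f(T')$ over subtransversals $T,T'$ meeting no common part. The associated system is box-totally dual integral (Theorem 3.7).
- Relation (1) holds for all sums over $\Gamma$ if and only if $\Gamma$ satisfies the Thapper–Živný condition and its core is subadditive on subtransversals meeting no common part (Theorem 4.3). This includes classes that are not t-submodular for any operations.
- For the functions expressible over $\Gamma$ on $n\ge 2$ parts, the worst ratio of the two sides of (1) is $1$, $2$, or $n$, and we determine when each case occurs (Theorem 4.5).

The closest earlier results that we know of are (1) itself and the intersection theorem of J. Edmonds [2]. The operations in [5] need not act coordinatewise, and our results do not cover that generality.

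Section 2 fixes notation and states the results we use from [8, 12]. Section 3 proves the min-max theorem for pairs, and Section 4 proves the converse results.

## 2 Subtransversals and Constraint Languages

Let $D$ be a finite set of at least two *labels*, with a distinguished label $0$. Put $K=D\setminus\{0\}$, $N=\{1,\dots,n\}$, $V=N\times K$, and $U_i=\{i\}\times K$. We identify $x\in D^N$ with the subtransversal $\{(i,x_i)\mid i\in\operatorname{supp}x\}$, where $\operatorname{supp}x=\{i\mid x_i\neq0\}$. If $x$ and $x'$ have disjoint supports, $x+x'$ denotes their union. Define $\nu(0)=0$ and $\nu(b)=1$ for $b\in K$.

For any $f:D^N\to\mathbb Q$ we put, following [5],

$$F(X)=\min\{f(x)\mid \operatorname{supp}x\subseteq X\}-f(\mathbf 0)\qquad(X\subseteq N).$$

Let $\mathrm P(F)=\{y\in\mathbb R^N\mid \forall X\subseteq N: y(X)\le F(X)\}$, and define

$$m_1(f)=F(N),\qquad m_2(f)=\min_{X\subseteq N}\{F(X)+F(N\setminus X)\},\qquad m_*(f)=\max_{y\in \mathrm P(F)}y(N).$$

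These values do not change when a constant is added to $f$.

**Lemma 2.1.** *Suppose $f(\mathbf 0)=0$. Then $\mathrm P(F)$ is the solution set of*

$$y\le\mathbf 0,\qquad y(\operatorname{supp}x)\le f(x)\quad(\forall x\in D^N\setminus\{\mathbf 0\}),\tag{2}$$

*and $m_*(f)$ is the right-hand side of* (1)*. Moreover,*

$$n\,m_1(f)\le m_*(f)\le m_2(f)\le m_1(f)\le0,\qquad 2m_1(f)\le m_2(f).\tag{3}$$

(Proof) Since $F\le0$, every $y\in\mathrm P(F)$ satisfies (2). Conversely, (2) gives $y(X)\le y(\operatorname{supp}x)\le f(x)$ whenever $\operatorname{supp}x\subseteq X$.

If $z\in\mathrm P(f)$, then $y_i=-\max_b|z(i,b)|$ satisfies (2). If $y$ satisfies (2), then $z(i,b)=y_i$ defines a point of $\mathrm P(f)$. In both cases $y(N)=-\|z\|_{1,\infty}$.

The vector with all entries $m_1(f)$ lies in $\mathrm P(F)$, which gives the first inequality of (3). The others follow from the definitions. □

Thus (1), applied to $f-f(\mathbf 0)$, says that $m_*(f)=m_1(f)$.

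A *language* $\Gamma$ is a finite set of functions $D^r\to\mathbb Q$ of various arities $r$. A *$\Gamma$-sum* is a nonnegative rational combination of members of $\Gamma$, each applied to a tuple of variables, possibly with repetitions. The set $\langle\Gamma\rangle$ of *expressible* functions is obtained from the $\Gamma$-sums by minimizing over some of their variables. The language $\Gamma_c$ consists of the members of $\Gamma$ with some (possibly none) of their arguments fixed to labels. We call $\Gamma$ a *core* if for every label $a$ there is a $\Gamma$-sum all of whose minimizers use $a$.

Operations on $D$ act coordinatewise on vectors. A probability distribution $\omega$ on binary operations $g:D^2\to D$ *improves* $f$ if

$$2\,\mathbb E_{g\sim\omega}\,f(g(x,x'))\le f(x)+f(x')\qquad(\forall x,x').\tag{4}$$

If $\omega$ improves all members of $\Gamma$, it improves all members of $\langle\Gamma\rangle$. If its operations are also *idempotent*, meaning $g(a,a)=a$ for all $a$, it improves all members of $\langle\Gamma_c\rangle$. The Thapper–Živný condition is the following.

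**(S)** Some distribution on commutative binary operations improves all members of $\Gamma$.

We use the following known facts. They are contained in [12, Lemmas 3, 6, 7, Proposition 3, Theorems 4–6, Corollary 1] and [8, Theorem 5], numbered as in the arXiv versions. Part (b) originates in [7].

**Theorem 2.2.** *Let $\Gamma$ be a language on $D$.*

(a) *There is $C\subseteq D$ such that the restriction of $\Gamma$ to $C$ is a core and every $\Gamma$-sum has a minimizer with all labels in $C$. This restriction satisfies* (S) *if and only if $\Gamma$ does.*

(b) *If $\Gamma$ is a core, then for each $a\in D$ there is a unary $u_a\in\langle\Gamma_c\rangle$ whose unique minimizer is $a$.*

(c) *If $\Gamma$ is a core satisfying* (S)*, the operations in* (S) *can be taken idempotent. Also, for each $m\ge2$ there is a distribution on operations $q:D^m\to D$, each invariant under permutations of its arguments, such that $\mathbb E f(q(x^1,\dots,x^m))\le\frac1m\sum_jf(x^j)$ for all $f\in\Gamma$ and all $x^1,\dots,x^m$.*

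(d) *If $\Gamma$ is a core violating* (S)*, some binary $h\in\langle\Gamma_c\rangle$ has exactly the minimizers $(a,b)$ and $(b,a)$, for some $a\ne b$.*

(e) *Under* (S) *the basic linear programming relaxation is exact for all $\Gamma$-sums. Otherwise minimizing $\Gamma$-sums is NP-hard.*

We fix a set $C$ as in (a) and call the restriction *the core of* $\Gamma$.

**Lemma 2.3.** *Suppose $\nu\in\Gamma$. Then $0\in C$. For every $f\in\langle\Gamma\rangle$, the function $F$ is unchanged when all variables in the expression of $f$ are restricted to $C$.*

(Proof) The only minimizer of $\nu$ is $0$, so $0\in C$. Write $f(x)=\min_v\tilde f(x,v)$ with a $\Gamma$-sum $\tilde f$. For large $M$, the value $\min\{f(x)\mid\operatorname{supp}x\subseteq X\}$ is the minimum of the $\Gamma$-sum $\tilde f+M\sum_{i\in N\setminus X}\nu(x_i)$. This minimum is attained with labels in $C$. The case $X=\emptyset$ accounts for $f(\mathbf 0)$. □

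## 3 A Min-Max Theorem for Pairs of Subtransversals

In Sections 3.1 and 3.2 we assume that $f(\mathbf 0)=0$ and that $\{f,\nu\}$ is a core satisfying (S). We take a distribution $\omega$ on commutative idempotent operations that improves $f$ and $\nu$, and denote its support by $\Omega$.

Our aim is to find optimal dual solutions of (2) supported on two laminar families. This is the plan of the classical uncrossing proofs [2, 3]. Here, however, no join or meet is given, and we know nothing about $g(b,c)$ for distinct nonzero labels $b,c$.

### 3.1 Signs of labels and optimal packings

For $b\in K$ put $E_b=\{g\in\Omega\mid g(b,0)=b\}$.

**Lemma 3.1.** *We have $\omega(E_b)=\frac12$, and $g(b,0)=0$ for all $g\in\Omega\setminus E_b$.*

(Proof) Since $\omega$ improves $\nu$, we have $g(b,0)=0$ with probability at least $\frac12$. Normalize $u_b$ so that $u_b(b)=0$. Then $u_b$ is positive elsewhere, and $\mathbb E\,u_b(g(b,0))\le\frac12u_b(0)$. Hence that probability is exactly $\frac12$, and the only other value of $g(b,0)$ is $b$. □

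Call $b,c\in K$ *parallel* if $E_b=E_c$. Fix any $g_0\in\Omega$, and call $b$ *positive* if $g_0\in E_b$ and *negative* otherwise. Then

$$b\text{ and }c\text{ have the same sign}\ \Longrightarrow\ E_b\cap E_c\neq\emptyset.\tag{5}$$

Indeed, two disjoint sets of measure $\frac12$ partition $\Omega$, so exactly one of them contains $g_0$.

Fix $w\in\mathbb R^N_{\ge0}$. A *packing* is a nonnegative vector $\lambda$ indexed by $D^N\setminus\{\mathbf 0\}$ such that

$$\sum_x\lambda_x\,\nu(x_i)\le w_i\qquad(\forall i\in N).\tag{6}$$

It is *optimal* if it minimizes $\sum_x\lambda_xf(x)$. This linear program is the dual of maximizing $\langle w,y\rangle$ subject to (2).

A set $S\subseteq D^N$ is *closed* if $\mathbf 0\in S$ and $g(x,x')\in S$ for all $x,x'\in S$ and $g\in\Omega$. Among the closed sets that contain the support of some optimal packing, **we fix an inclusion-minimal one $S$**.

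**Lemma 3.2.** *Some optimal packing has support exactly $S\setminus\{\mathbf 0\}$. Moreover, if a function $\varphi:S\to\mathbb R$ satisfies inequality* (4) *for all $x,x'\in S$, then it satisfies* (4) *with equality for all $x,x'\in S$.*

(Proof) We may assume $\varphi(\mathbf 0)=0$. The optimal packings supported in $S$ form a nonempty polytope. Let $\Lambda$ be the face on which $\sum_x\lambda_x\varphi(x)$ is minimum. Take $\lambda\in\Lambda$ whose support contains the supports of all members of $\Lambda$, and let $S'$ be this support together with $\mathbf 0$.

Let $e_x$ be the unit vector of index $x$, and let $e_{\mathbf 0}$ be the zero vector. For $x,x'\in S'$ put

$$d=2\sum_{g\in\Omega}\omega(g)e_{g(x,x')}-e_x-e_{x'}.$$

For small $\epsilon>0$ the vector $\lambda+\epsilon d$ is nonnegative and supported in $S$. Inequality (4) for $\nu$, $f$, and $\varphi$ shows, in turn, that it is a packing, that it is optimal, and that it belongs to $\Lambda$.

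Consequently $\varphi$ satisfies (4) with equality at $x,x'$. By the choice of $\lambda$ we also have $g(x,x')\in S'$ for all $g\in\Omega$. Hence $S'$ is closed, and minimality gives $S'=S$. The first assertion follows by taking $\varphi=0$. □

Let $y^*$ maximize $\langle w,y\rangle$ subject to (2). By Lemma 3.2 and complementary slackness,

$$f(x)=y^*(\operatorname{supp}x)\qquad(\forall x\in S).\tag{7}$$

### 3.2 Dependence sets

For $i\in N$ and a label $b$ that occurs as the $i$th coordinate of a member of $S$, define

$$\operatorname{dep}(i,b)=\bigcap\{\operatorname{supp}x\mid x\in S,\ x_i=b\}.$$

This is modelled on the dependence function used in [5]. Note that $\operatorname{dep}(i,0)=\emptyset$, and that $i\in\operatorname{dep}(i,b)$ for $b\ne0$.

**Lemma 3.3.**

(a) *If $x\in S$ and $j\in\operatorname{dep}(i,x_i)$, then $x_i$ and $x_j$ are nonzero and parallel.*

(b) *Whenever $\operatorname{dep}(i,b)$ is defined and $b\neq0$, there is $s^{i,b}\in S$ with $i$th coordinate $b$ and support $\operatorname{dep}(i,b)$. All its nonzero labels are parallel to $b$.*

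(Proof) For $x\in S$ and $b\in K$, let $x^{[b]}\in S$ be obtained by applying the maps $x\mapsto g(x,\mathbf 0)$ for all $g\in E_b$ in succession. By Lemma 3.1, a nonzero label $c$ is kept if $E_b\subseteq E_c$ and becomes $0$ otherwise. Both sets have measure $\frac12$, so exactly the labels parallel to $b$ are kept. For $b=x_i$ we have $\operatorname{dep}(i,b)\subseteq\operatorname{supp}x^{[b]}$, which proves (a).

For (b), choose $x\in S$ with $x_i=b$ and with minimal support. Then $x=x^{[b]}$. Take any $x'\in S$ with $x'_i=b$ and any $g\in\Omega\setminus E_b$. The vector $g(x,(x')^{[b]})\in S$ has $i$th coordinate $b$, and its support lies in $\operatorname{supp}x\cap\operatorname{supp}x'$. By minimality, $\operatorname{supp}x\subseteq\operatorname{supp}x'$. So we can take $s^{i,b}=x$. □

**Lemma 3.4.** *Let $x,x'\in S$, $i\in N$, and $g\in\Omega$. Then*

(a) $\operatorname{dep}(i,g(x_i,x'_i))\supseteq\operatorname{dep}(i,x_i)\cap\operatorname{dep}(i,x_i')$;

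(b) $\operatorname{dep}(i,g(x_i,x'_i))\supseteq\operatorname{dep}(i,x_i)$ *if $x_i\ne0$ and $g\in E_{x_i}$.*

(Proof) Fix $j\in\operatorname{dep}(i,x_i)$, and define

$$\varphi(t)=\min\{\nu(p_j)\mid p\in S,\ p_i=t_i\}\qquad(t\in S).$$

Thus $\varphi(t)=1$ if $j\in\operatorname{dep}(i,t_i)$, and $\varphi(t)=0$ otherwise. For any $t,t'\in S$, let $p,p'$ attain the respective minima. Since $g(p,p')\in S$, we have

$$\varphi(g(t,t'))\le\nu(g(p_j,p_j'))\qquad(\forall g\in\Omega).\tag{8}$$

Twice the expectation of the right-hand side is at most $\nu(p_j)+\nu(p'_j)=\varphi(t)+\varphi(t')$. Hence $\varphi$ satisfies (4). By Lemma 3.2 it does so with equality, and so (8) is an equality for every $g\in\Omega$.

Now take $t=p=x$ and $t'=x'$. If $j\in\operatorname{dep}(i,x'_i)$, equality in (4) gives $\varphi(g(x,x'))=1$ for all $g\in\Omega$. This proves (a), and also (b) for such $j$. Otherwise $p'_j=0$, and equality in (8) gives $\varphi(g(x,x'))=\nu(g(x_j,0))$. This equals $1$ for $g\in E_{x_j}$, and $E_{x_j}=E_{x_i}$ by Lemma 3.3(a). □

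The next lemma takes the place of uncrossing.

**Lemma 3.5.** *If $b,c\in K$ have the same sign, then $X=\operatorname{dep}(i,b)$ and $Y=\operatorname{dep}(j,c)$ are disjoint or one contains the other.*

(Proof) Suppose that $l\in X\cap Y$ and that neither set contains the other. Put

$$H=\{x\in S\mid \operatorname{dep}(i,x_i)\supseteq X,\ \operatorname{dep}(j,x_j)\supseteq Y\}.$$

If $x,x'\in H$, then $g(x,x')\in H$ for all $g\in\Omega$, by Lemma 3.4(a).

Next let $x\in H$ and $x'\in S$. By Lemma 3.3(a), both $x_i$ and $x_j$ are parallel to $x_l$. Lemma 3.4(b) then gives $g(x,x')\in H$ for all $g\in E_{x_l}$, so this event has probability at least $\frac12$.

These two observations and commutativity show that the negative of the indicator function of $H$ satisfies (4) on $S$. By Lemma 3.2 it does so with equality. In particular,

$$x,x'\in S\setminus H\ \Longrightarrow\ g(x,x')\notin H\quad(\forall g\in\Omega).\tag{9}$$

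Every member of $H$ has support containing $X\cup Y$, so neither $s^{i,b}$ nor $s^{j,c}$ lies in $H$. By (5) there is $g\in E_b\cap E_c$. Lemma 3.4(b) and commutativity give $g(s^{i,b},s^{j,c})\in H$, contradicting (9). □

We give $s^{i,b}$ the sign of $b$.

**Lemma 3.6.**

(a) *The support of every $x\in S$ is a disjoint union of dependence sets.*

(b) *If $s^1,\dots,s^k$ are vectors of the form $s^{i,b}$ with the same sign and pairwise disjoint supports, then $s^1+\dots+s^k\in S$.*

(Proof) (a) The sets $\operatorname{dep}(i,x_i)$ for $i\in\operatorname{supp}x$ have union $\operatorname{supp}x$. If two of them meet, their labels are parallel by Lemma 3.3(a), so the sets are nested by Lemma 3.5. The maximal ones therefore partition $\operatorname{supp}x$.

(b) We use induction on $k$. The cases $k\le1$ are trivial. For $k\ge 2$ put $t=s^1+\dots+s^{k-2}$. Then $t+s^{k-1}$ and $t+s^k$ lie in $S$. Let the nonzero labels of $s^{k-1}$ and $s^k$ be parallel to $b$ and $c$, respectively, and take $g\in E_b\cap E_c$ by (5). Since $g$ is idempotent, $g(t+s^{k-1},t+s^k)=t+s^{k-1}+s^k$. □

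### 3.3 The min-max theorem

We need two standard facts. First, the incidence matrix of the union of two laminar families is totally unimodular [2] (see [11, Theorem 41.11]). Second, a rational system is box-totally dual integral if every objective with a finite maximum has an optimal dual solution whose positive components index a totally unimodular set of rows [11, Theorem 5.35].

We now drop the assumption that $\{f,\nu\}$ is a core.

**Theorem 3.7.** *Let $f:D^N\to\mathbb Q$ satisfy $f(\mathbf 0)=0$, and suppose that $\{f,\nu\}$ satisfies* (S)*. Then*

$$\min\{f(x)+f(x')\mid \operatorname{supp}x\cap\operatorname{supp}x'=\emptyset\}=\max\{-\|z\|_{1,\infty}\mid z\in\mathrm P(f)\}.\tag{10}$$

*System* (2) *is box-totally dual integral. In particular, for integer-valued $f$ the maximum in* (10) *is attained by an integral vector.*

(Proof) By Lemmas 2.1 and 2.3, passing to the core changes neither side of (10), nor the polyhedron defined by (2). An optimal packing for the core is therefore also optimal for $f$. If the core has the single label $0$, then $F=0$ and the assertions are trivial. Otherwise we can apply Sections 3.1 and 3.2 to the core.

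An objective $w$ has a finite maximum over (2) only if $w\ge\mathbf 0$. For such $w$, take an optimal packing supported in $S$. For each $x$ in its support, partition $\operatorname{supp}x$ as in Lemma 3.6(a), and replace $x$ by the corresponding vectors $s^{i,b}$, each with weight $\lambda_x$. The left-hand sides of (6) do not change. By (7), neither does the objective value.

We obtain an optimal packing supported on the vectors $s^{i,b}$. By Lemma 3.5 their supports form two laminar families, one for each sign. The corresponding rows of (2), together with the unit rows of $y\le\mathbf 0$, form a totally unimodular matrix. Hence (2) is box-totally dual integral. For integer-valued $f$ it follows that $y(N)$ has an integral maximizer, and the proof of Lemma 2.1 turns it into an integral $z$.

Finally take $w=\mathbf 1$. By total unimodularity there is a $0/1$ optimal packing supported on the vectors $s^{i,b}$. It consists of vectors $s^1,\dots,s^k$ with pairwise disjoint supports and $\sum_lf(s^l)=m_*(f)$. Let $x$ be the union of the positive ones and $x'$ the union of the negative ones. Both lie in $S$ by Lemma 3.6(b). From (7),

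$$f(x)+f(x')=\sum_ly^*(\operatorname{supp}s^l)=\sum_lf(s^l)=m_*(f).$$

Thus $m_2(f)\le m_*(f)$, and (3) gives equality. □

A distribution on commutative operations improves $\nu$ exactly when $g(0,0)=0$ always and, for each $b\in K$, $g(b,0)=0$ with probability at least $\frac12$. This holds for the operations defining $k$-submodularity, and for lattice operations when $0$ is the least element. In those cases $F$ is submodular, so $m_2=m_1$ and (10) reduces to (1).

**Example 3.8.** Let $D=\{-1,0,1\}$, and let $\omega$ be uniform on $\min$ and $\max$. For nonincreasing submodular functions $F_1,F_2:2^N\to\mathbb Q$ vanishing at $\emptyset$, put

$$f(x)=F_1(\{i\mid x_i=1\})+F_2(\{i\mid x_i=-1\}).$$

Then $\omega$ improves $f$ and $\nu$, and $\mathrm P(F)=\mathrm P(F_1)\cap\mathrm P(F_2)$. Relation (10) becomes

$$\min_X\{F_1(X)+F_2(N\setminus X)\}=\max\{y(N)\mid y\in\mathrm P(F_1)\cap\mathrm P(F_2)\}.$$

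This is Edmonds' intersection theorem [2]. Monotonicity is no restriction, since we may subtract a large multiple of $|X|$ from both functions.

**Example 3.9.** Condition (S) for $f$ alone does not imply (10). Let $D=\{0,1\}^2$ with zero label $(0,0)$, let $n=3$, and write $x_i=(s_i,t_i)$. The function

$$f(x)=6\sum_{i\ne j}s_it_j-\sum_i(s_i+t_i)$$

is submodular in the variables $s_i$ and $1-t_i$, so $\{f\}$ satisfies (S). We have $F(X)=-2$ for $|X|=1,2$, and $F(N)=-3$. Hence $m_2(f)=-4$, whereas $m_*(f)=-6$.

## 4 Converse Theorems

### 4.1 Two lemmas on cores

An *automorphism* of $\Gamma$ is a permutation $\pi$ of $D$ such that $f(\pi(x))=f(x)$ for all $f\in\Gamma$ and all $x$. Automorphisms also preserve the members of $\langle\Gamma\rangle$. The first lemma is a standard device (compare [7] and the proof of [12, Lemma 6]); we prove the form we need. An assignment to variables indexed by $D$ is regarded as a map $D\to D$.

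**Lemma 4.1.** *Let $\Gamma$ be a core. There is a $\Gamma$-sum $\Phi$ with variables indexed by $D$ whose minimizers are exactly the automorphisms of $\Gamma$. If $\Gamma$ satisfies* (S)*, the identity is the only automorphism.*

(Proof) For each label take a $\Gamma$-sum all of whose minimizers use that label, and add these sums on disjoint sets of variables. Choose a minimizer and identify the variables to which it gives the same label. The result is a $\Gamma$-sum with variables indexed by $D$. The identity minimizes it, and all its minimizers are surjective, hence permutations. Among the sums with these two properties, choose $\Phi$ whose set $G$ of minimizers has the least cardinality.

Suppose that a $\Gamma$-sum $\psi$ on the same variables is not constant on $G$. For large $M$ the minimizers of $\psi+M\Phi$ form a proper subset of $G$. If $\pi$ is one of them, then the sum $\sigma\mapsto(\psi+M\Phi)(\sigma\circ\pi)$ contradicts the choice of $\Phi$. Hence every such $\psi$ is constant on $G$. Taking $\psi(\sigma)=f(\sigma(x))$ shows that all members of $G$ are automorphisms. Conversely, every automorphism $\pi$ satisfies $\Phi(\pi)=\Phi(\mathrm{id})$.

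Now assume (S), and suppose that the group $G=\{\pi_1,\dots,\pi_m\}$ has $m\ge2$ elements. Let $q$ be an $m$-ary operation in the support of the distribution of Theorem 2.2(c). Then $a\mapsto q(\pi_1(a),\dots,\pi_m(a))$ minimizes $\Phi$, so it is injective. By the symmetry of $q$ it is constant on each orbit of $G$, a contradiction. □

Let $c^{(i)}$ denote the vector with label $c$ in coordinate $i$ and $0$ elsewhere.

**Lemma 4.2.** *Let $\Gamma\ni\nu$ be a core violating* (S)*, and let $n\ge2$. There are $c\in K$ and an $n$-ary $f\in\langle\Gamma\rangle$ such that $c^{(1)},\dots,c^{(n)}$ minimize $f$ and every minimizer of $f$ has exactly one nonzero coordinate.*

(Proof) Call a relation *definable* if it is the set of minimizers of a member of $\langle\Gamma_c\rangle$. Projections and nonempty conjunctions of definable relations are definable. So is the set of minimizers of a member of $\langle\Gamma_c\rangle$ over a definable relation, as one sees by giving a large weight to the function defining that relation.

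Take $h,a,b$ from Theorem 2.2(d). The set $\{a,b\}$ is definable by projection. Up to a constant, every rational-valued function on $\{a,b\}$ is the restriction of a nonnegative multiple of $u_a$ or $u_b$.

For $x\in\{a,b\}^n$, put $\xi_i=1$ if $x_i=b$ and $\xi_i=0$ otherwise. Then $h(x_i,x_j)$ equals $\kappa\xi_i\xi_j$ plus an affine function of $\xi$, where

$$\kappa=h(a,a)+h(b,b)-h(a,b)-h(b,a)>0.$$

Hence $(\sum_i\xi_i-1)^2$ is, up to a constant, the restriction of a member of $\langle\Gamma_c\rangle$. Therefore

$$R=\{x\in\{a,b\}^n\mid x\text{ has exactly one coordinate equal to }b\}$$

is definable. The same holds with $a$ and $b$ interchanged.

We claim that $Q=\{c^{(1)},\dots,c^{(n)}\}$ is definable for some $c\in K$. If $0\in\{a,b\}$, we may assume $a=0$ and take $Q=R$.

Otherwise put $h_\epsilon(s,t)=h(s,t)+\epsilon u_a(t)$. For small $\epsilon>0$, the unique minimizers of $h_\epsilon(a,\cdot)$ and $h_\epsilon(b,\cdot)$ are $b$ and $a$, respectively. So the numbers

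$$\tau_a=h_\epsilon(a,0)-h_\epsilon(a,b),\qquad \tau_b=h_\epsilon(b,0)-h_\epsilon(b,a)$$

are positive. Their difference is affine in $\epsilon$ with slope $u_a(a)-u_a(b)\ne0$. Fix a small rational $\epsilon$ for which they differ. Keeping the function $h_\epsilon$ and renaming $a,b$ if necessary, we may choose a rational $\tau$ with $\tau_a<\tau<\tau_b$.

As a function of $t$, $h_\epsilon(s,t)+\tau\nu(t)$ has the unique minimizer $0$ for $s=a$, and the unique minimizer $a$ for $s=b$. Restrict $s$ to $\{a,b\}$, and add a unary function of $s$ that makes the two minima equal. This shows that $\{(a,0),(b,a)\}$ is definable. Applying this relation to every coordinate of $R$ gives $Q$ with $c=a$, which proves the claim.

It remains to remove the fixed labels. Write the function defining $Q$ as $\tilde f(x,\mathrm{id})$, where $\tilde f\in\langle\Gamma\rangle$ has an additional variable in place of each fixed label. Put

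$$f(x)=\min_{\sigma:D\to D}\{\tilde f(x,\sigma)+M\Phi(\sigma)\}$$

with $M$ large. Only automorphisms $\sigma$ attain this minimum, and they satisfy $\tilde f(\sigma(x),\sigma)=\tilde f(x,\mathrm{id})$. Hence the minimizers of $f$ are the images of the members of $Q$ under automorphisms. Every automorphism preserves $\nu$ and so preserves supports. □

### 4.2 Sums

Call $f$ *disjointly subadditive* if

$$f(x+x')+f(\mathbf 0)\le f(x)+f(x')\qquad\text{whenever }\operatorname{supp}x\cap\operatorname{supp}x'=\emptyset.\tag{11}$$

**Theorem 4.3.** *For a language $\Gamma$ containing $\nu$ the following are equivalent.*

(i) *Every $\Gamma$-sum, normalized to vanish at $\mathbf 0$, satisfies* (1)*.*

(ii) *$\Gamma$ satisfies* (S)*, and every function in its core is disjointly subadditive.*

(Proof) By Theorem 2.2(a) and Lemma 2.3 we may assume that $\Gamma$ is a core.

(ii) ⇒ (i). Inequality (11) passes to every $\Gamma$-sum $f$ and gives $m_1(f)\le m_2(f)$. By (3) and Theorem 3.7, $m_1(f)=m_2(f)=m_*(f)$.

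(i) ⇒ (ii). Suppose first that (S) fails. Write the function of Lemma 4.2 for $n=2$ as $\min_v\tilde f(x_1,x_2,v)$, where $\tilde f$ is a $\Gamma$-sum. Subtract a constant so that $\tilde f(\mathbf 0)=0$, and let $\mu=\min\tilde f$. With three disjoint copies $v^1,v^2,v^3$ of $v$, put

$$\psi=\tilde f(x_1,x_2,v^1)+\tilde f(x_2,x_3,v^2)+\tilde f(x_3,x_1,v^3).$$

The three pairs among $x_1,x_2,x_3$ cannot each contain exactly one nonzero label. Hence $m_1(\psi)>3\mu$.

For $i=1,2,3$ define an assignment $p^i$ as follows. Set $(x_1,x_2,x_3)=c^{(i)}$. Choose the auxiliary variables of the two terms containing $x_i$ so that both terms equal $\mu$, and set those of the third term to $0$. Then $\psi(p^i)=2\mu$, and each variable is nonzero in at most two of the $p^i$.

Every solution $y$ of system (2) for $\psi$ is nonpositive. So twice the sum of its entries is at most $\sum_iy(\operatorname{supp}p^i)\le6\mu$. Thus $m_*(\psi)\le3\mu<m_1(\psi)$, contradicting (i).

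Hence (S) holds, and the identity is the unique minimizer of the sum $\Phi$ of Lemma 4.1. Let $f\in\Gamma$ have arity $r$, and let $x,x'\in D^r$ have disjoint supports. Introduce a variable $v_0$ and variables $v_b,v'_b$ for $b\in K$. Let $t_l$ stand for $v_{x_l}$ if $x_l\ne0$, for $v'_{x'_l}$ if $x'_l\ne0$, and for $v_0$ otherwise. Put

$$\psi=f(t_1,\dots,t_r)+M\Phi(v_0,(v_b)_{b\in K})+M\Phi(v_0,(v'_b)_{b\in K}).$$

For large $M$ we have $\min\psi=f(x+x')+2M\Phi(\mathrm{id})$.

Let $p$ assign $b$ to each $v_b$ and $0$ to all other variables, and define $p'$ in the same way from the $v'_b$. These assignments have disjoint supports. Since $m_1(\psi)=m_*(\psi)\le m_2(\psi)$, we get

$$\min\psi+\psi(\mathbf 0)\le\psi(p)+\psi(p').$$

The terms involving $\Phi$ cancel, and (11) remains. □

Call $\Gamma$ *fractionally t-submodular* if there is a distribution on pairs $(\triangledown,\vartriangle)$ of binary operations on $D$ satisfying

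$$0\mathbin{\triangledown}0=0,\qquad a\vartriangle0=0\vartriangle a=0\quad(\forall a\in D),\tag{12}$$

such that

$$\mathbb E\,[f(x\mathbin{\triangledown}x')+f(x\vartriangle x')]\le f(x)+f(x')\qquad(\forall f\in\Gamma,\ \forall x,x').\tag{13}$$

For a single pair this is the t-submodularity of [5] with coordinatewise operations.

Inequality (13) holds automatically for $\nu$, and it passes to expressible functions. By (12), the supports of $x\mathbin{\triangledown}x'$ and $x\vartriangle x'$ lie in the union and the intersection, respectively, of the supports of $x$ and $x'$. As in [5], it follows that $F$ is submodular, and Edmonds' greedy theorem [2] gives

$$m_*(f)=m_1(f)\qquad(\forall f\in\langle\Gamma\cup\{\nu\}\rangle).\tag{14}$$

**Corollary 4.4.** *If a language $\Gamma$ is fractionally t-submodular, then $\Gamma\cup\{\nu\}$ satisfies* (S)*. Hence the basic linear programming relaxation is exact for all $\Gamma$-sums.*

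(Proof) Combine (14), Theorem 4.3, and Theorem 2.2(e). □

No commutativity, idempotence, or associativity of $\triangledown$ and $\vartriangle$ is assumed here.

The class described by Theorem 4.3 is strictly larger than the t-submodular class. In Example 3.8 take $n=3$. Let $F_1(X)=-1$ if $X\supseteq\{1,2\}$ and $F_2(X)=-1$ if $X\supseteq\{2,3\}$, with all other values $0$. Then $\{f,\nu\}$ satisfies (ii). However,

$$F(\{1,2\})+F(\{2,3\})=-2<-1=F(N)+F(\{2\}).$$

So $f$ is not t-submodular for any operations, coordinatewise or not.

### 4.3 Expressible functions

Let $\rho_n(\Gamma)$ be the least $\rho\ge1$ such that $|m_*(f)|\le\rho\,|m_1(f)|$ for all $n$-ary $f\in\langle\Gamma\rangle$. This is the worst ratio of the two sides of (1).

**Theorem 4.5.** *Let $\Gamma$ be a language containing $\nu$. Exactly one of the following holds.*

(i) *$\Gamma$ is fractionally t-submodular, and $\rho_n(\Gamma)=1$ for all $n$.*

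(ii) *$\Gamma$ satisfies* (S) *but is not fractionally t-submodular, and $\rho_n(\Gamma)=2$ for all $n\ge2$.*

(iii) *$\Gamma$ violates* (S)*, and $\rho_n(\Gamma)=n$ for all $n\ge2$.*

*Moreover,* (10) *holds for all members of $\langle\Gamma\rangle$, normalized to vanish at $\mathbf 0$, if and only if $\Gamma$ satisfies* (S)*.*

(Proof) By Corollary 4.4 the three conditions on $\Gamma$ are exclusive and exhaustive. The value in (i) is given by (14).

Suppose that (S) fails. By Lemmas 2.3 and 4.2, there are an $n$-ary $f\in\langle\Gamma\rangle$ and $\delta>0$ such that $F(X)=-\delta$ for all $X\neq\emptyset$. Then

$$m_1(f)=-\delta,\qquad m_2(f)=-2\delta,\qquad m_*(f)=-n\delta.$$

Together with (3), this gives the value in (iii). It also shows that (10) fails for $n\ge3$. With Theorem 3.7, this proves the last assertion.

It remains to treat (ii). Theorem 3.7 and (3) give $\rho_n(\Gamma)\le2$. For the lower bound we first show that some $\Gamma$-sum has a non-submodular $F$.

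Suppose not, and consider variables indexed by $D^2$, so that assignments are binary operations. The two projections $\mathrm{pr}_1,\mathrm{pr}_2$ have supports $X=K\times D$ and $Y=D\times K$. Condition (12) says that $\triangledown$ is supported in $X\cup Y$ and $\vartriangle$ in $X\cap Y$. Submodularity therefore gives, for every $\Gamma$-sum $\psi$ on these variables, a pair satisfying (12) with

$$\psi(\triangledown)+\psi(\vartriangle)\le\psi(\mathrm{pr}_1)+\psi(\mathrm{pr}_2).\tag{15}$$

Form a rational matrix whose rows are the pairs satisfying (12) and whose columns are the triples $(f,x,x')$ with $f\in\Gamma$. Its entries are

$$f(x\mathbin{\triangledown}x')+f(x\vartriangle x')-f(x)-f(x').$$

Each triple defines a $\Gamma$-sum $g\mapsto f(g(x,x'))$. So by (15), every rational convex combination of columns has a nonpositive entry. By the minimax theorem, some convex combination of rows is nonpositive in every column. This is (13), contrary to the assumption in (ii).

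Hence there are a $\Gamma$-sum $f$, a set $Z$ of its variables, and distinct $i,j\notin Z$ such that the numbers

$$\alpha=F(Z)-F(Z\cup\{i\}),\quad \beta=F(Z)-F(Z\cup\{j\}),\quad \gamma=F(Z)-F(Z\cup\{i,j\})$$

satisfy $\delta:=\alpha+\beta-\gamma>0$. Since $F$ is nonincreasing, $\gamma\ge\max\{\alpha,\beta\}$. For large $M$, minimize

$$f(x)+(\gamma-\beta)\nu(x_i)+(\gamma-\alpha)\nu(x_j)+M\sum_{l\notin Z\cup\{i,j\}}\nu(x_l)$$

over all variables except $x_i$ and $x_j$. This gives a binary $f'\in\langle\Gamma\rangle$. With $p_i=\gamma-\beta$ and $p_j=\gamma-\alpha$, its associated set function is

$$F'(W)=\min_{W'\subseteq W}\{F(Z\cup W')-F(Z)+p(W')\}\qquad(W\subseteq\{i,j\}).$$

The expression in braces equals $-\delta$ for each nonempty $W'$. Hence $m_1(f')=-\delta$ and $m_*(f')=-2\delta$. Adding $n-2$ variables on which the function does not depend gives $\rho_n(\Gamma)\ge2$. □

## 5 Concluding Remarks

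For finite rational-valued languages containing $\nu$, the $\ell_{1,\infty}$ bound of [5] detects the boundary of the Thapper–Živný dichotomy. On the tractable side it is the value of the best pair of subtransversals meeting no common part. On the NP-hard side there are expressible functions for which it is as far from the minimum as (3) permits.

In Example 3.8 the polyhedron $\mathrm P(F)$ is the intersection of two submodular polyhedra. The proof of Theorem 3.7 constructs two laminar families separately for each objective, and it does not give such a description in general. We do not know whether one always exists. We have also not treated functions that take the value $+\infty$, to which Theorem 2.2 does not apply. Finally, (10) is an identity between optimal values, and we make no claim that membership in $\mathrm P(f)$ can be certified with few oracle calls.

## References

[1] R. K. Ahuja and J. B. Orlin: Inverse optimization. *Operations Research* **49** (2001) 771–783.

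[2] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, pp. 69–87.

[3] J. Edmonds and R. Giles: A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics* **1** (1977) 185–204.

[4] S. Fujishige, T. Király, K. Makino, K. Takazawa, and S. Tanigawa: Minimizing submodular functions on diamonds via generalized fractional matroid matchings. *Journal of Combinatorial Theory, Series B* **157** (2022) 294–345.

[5] S. Fujishige and S. Tanigawa: A min-max theorem for transversal submodular functions and its implications. *SIAM Journal on Discrete Mathematics* **28** (2014) 1855–1875; preprint RIMS-1790, 2013.

[6] A. Huber and V. Kolmogorov: Towards minimizing $k$-submodular functions. Proceedings of ISCO 2012, LNCS **7422** (2012) 451–462.

[7] A. Huber, A. Krokhin, and R. Powell: Skew bisubmodularity and valued CSPs. *SIAM Journal on Computing* **43** (2014) 1064–1084.

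[8] V. Kolmogorov, J. Thapper, and S. Živný: The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* **44** (2015) 1–36; arXiv:1311.4219.

[9] F. Kuivinen: On the complexity of submodular function minimisation on diamonds. *Discrete Optimization* **8** (2011) 459–477.

[10] R. Mizutani: A polynomial time algorithm for minimizing submodular functions on modular lattices. arXiv:2612.47210, 2026.

[11] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[12] J. Thapper and S. Živný: The complexity of finite-valued CSPs. *Journal of the ACM* **63** (2016), Article 37; arXiv:1210.2987.
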